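# Merging weak candidates without strong convexity or validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer learners boost confidence by merging $k$ independent candidates in $\mathbb R^d$. Distance-based merges need a strongly convex risk, and the usual substitute is a validation sample. We determine what a merge that sees only the candidates can achieve when the risk is merely convex. Say that a merge fails if its excess risk exceeds $C>1$ times the expected excess risk of one candidate. The minimax failure probability $\delta^*$ satisfies $\log(1/\delta^*)\asymp k/d+\log\log(k+2)$, and we find the exact constants at both extremes. When $k\gg d\log(2d)$, the error exponent is the binary relative entropy between $1/(d+1)$ and $1/(C(d+1))$. When $d\gg k$, boosting remains possible, and $\delta^*\sim\log(C/(C-1))/\log k$. We also give an efficient reweighted average that uses $O(d\log(1/\delta))$ candidates for every fixed $C>1$. As $C\downarrow1$, its exponent is optimal up to the factor $d/(d+2)$.

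## 1 Introduction

Bounds in expectation are usually the first guarantees available for a learning algorithm. Under heavy tails they say little about a single run, since Markov's inequality charges a factor $1/\delta$ for confidence $1-\delta$. A convenient remedy is to split the data, train on each part separately, and combine the results.

Holland [12] develops two versions of this remedy. When the risk is smooth and strongly convex, the candidates are passed to a distance-based *merge*, such as the geometric median, and the data are never consulted again. Without strong convexity, good candidates may be far apart and a bad candidate may lie among them [12, Sec. 3.3.1]. Holland therefore switches to robust *validation*, which needs fresh data and a bound on the variance of the loss.

The failure of distances leaves open whether some other merge would succeed. This matters when only trained models can be shared, or when the objective cannot be estimated reliably. We ask how much confidence convexity alone allows a merge to deliver.

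**Problem setting.** An *instance* is a probability measure $P$ on $\mathbb R^d$ together with a convex function $f:\mathbb R^d\to[0,\infty)$ such that $\int f\,dP\le1$. In applications, $P$ is the law of a learner's output and $f=(R-R^*)/\varepsilon$, where $R$ is the risk, $R^*$ its minimum, and $\varepsilon$ a bound on the expected excess risk.

A *merge* is a measurable, possibly randomized rule that maps candidates $X_1,\dots,X_k$ to a point $M\in\mathbb R^d$. It knows neither $P$ nor $f$, and so it does not need $\varepsilon$. For iid candidates with law $P$, and $C>1$, define

$$\delta^*(k,d,C)=\inf_{\text{merges}}\ \sup_{(P,f)}\ \mathbb P\{f(M)>C\}.$$

By Jensen's inequality, the mean of $P$ has $f\le1$ whenever it exists. Thus $\delta^*$ measures how reliably Jensen's inequality can be reproduced from a sample.

## 2 Context and contributions

**Distance-based merges: dimension-free, but tied to conditioning.** These go back to Nemirovsky and Yudin [18] and were developed by Minsker [17] and Hsu and Sabato [13]. They use $O(\log(1/\delta))$ candidates, but the resulting factor $C$ is proportional to the condition number of the risk [12, Lemma 4].

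**Validation and proximal boosting: accurate, but they return to the data.** One can choose among candidates using loss values [12, Lemma 8] or further gradient queries [16]. Davis et al. [8] reduce the dependence on the condition number by solving a sequence of regularized problems. None of these procedures is a merge in our sense.

**Depth-based merges: free of a metric, but lossy or specialized.** Bressan et al. [2] use planar centerpoints to boost confidence for an unknown convex target set. Points of large halfspace depth can be computed through radial isotropy [3, 5]. In our problem, however, depth alone gives a guarantee only for $C>d+1$, since the deepest point can be a vertex carrying mass about $1/(d+1)$.

The closest work is that of Chen and Cherapanamjeri [4], who note this defect and use Helly's theorem to construct a mean estimator for the Mahalanobis norm. Their result yields a merge with $O(d\log(1/\delta))$ candidates for quadratic risks. Their Helly argument can also be adapted to convex risks when $C$ is a large constant. They give no efficient algorithm, and their upper and lower bounds on the sample size differ by a factor $\log d$.

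**Contributions.**

- We determine $\log(1/\delta^*)$ up to constants depending only on $C$, for all $k$ and $d$. We also find the exact error exponent for every $d$ and every $C>1$ (Theorem 2).
- We show that confidence can be boosted with no dependence on dimension. The least number of candidates that suffices in all dimensions is $(C/(C-1))^{(1+o(1))/\delta}$ as $\delta\to0$ (Theorem 2).
- We give an efficient merge whose exponent is within a universal factor of the optimum, and which tolerates arbitrarily corrupted candidates (Theorem 8).

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$, $H_k=\sum_{j\le k}1/j$, $t_+=\max\{t,0\}$ and $D=d+1$. Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. The two constants in our results are

$$\Lambda=\log\frac C{C-1},\qquad I_d(C)=\mathrm{kl}\Big(\frac1D,\frac1{CD}\Big)=\log C-\frac dD\log\Big(C+\frac{C-1}d\Big).$$

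Using $\log t\ge1-1/t$ for the lower bound, and either dropping the negative term of $\mathrm{kl}$ or comparing with the $\chi^2$ divergence for the upper bound, we have

$$\frac{\log C-1+1/C}{D}\le I_d(C)\le\min\Big\{\frac{\log C}D,\ \frac{(C-1)^2}{Cd}\Big\}.\tag{1}$$

The proposition below and all lemmas are proved in the appendix.

**The standard merges.** Plain averaging does not drive the failure probability to zero. Take $f(x)=x_+$ on the line, and let $X=1/p$ with probability $p$ and $X=0$ otherwise. Letting $p\uparrow1/(Ck)$ shows that the worst-case failure probability is at least $1-e^{-1/C}$ for every $k$. The three merges studied in [12] do worse.

**Proposition 1.** *Fix $C>1$ and a majority parameter $\beta\in(0,1/2)$ for the smallest-ball rule. There is an instance in the plane, with $f$ quadratic, on which the geometric median, the coordinate-wise median and the smallest-ball rule all fail with probability tending to one as $k\to\infty$.*

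### 3.2 The minimax failure probability

**Theorem 2.** *Fix $C>1$. For all $k,d\ge1$,*

$$\delta^*(k,d,C)\le\min\Big\{e^{-kI_d(C)},\ \frac{\Lambda}{H_k}\Big\}.\tag{2}$$

*This bound is sharp in the following senses.*

*(a) If $k/(d\log(2d))\to\infty$, then $\log(1/\delta^*)=(1+o(1))\,kI_d(C)$.*

*(b) If $k\to\infty$ and $d/k\to\infty$, then $\delta^*=(1+o(1))\,\Lambda/\log k$.*

*(c) For all $k$ and $d$, the ratio of $\log(1/\delta^*)$ to $1+k/d+\log H_k$ lies between two positive constants that depend only on $C$.*

The first term of (2) comes from a deterministic statement. As in [4], existence follows from Helly's theorem. We measure a function by a logarithmic average of its values, which is what produces the exact exponent.

**Lemma 3.** *Fix $s>0$. There is a Borel map sending $x_1,\dots,x_k\in\mathbb R^d$ to a point $M$ of their convex hull such that every convex $f\ge0$ with $f(M)>1$ satisfies*

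$$\prod_{j=1}^k\big(1+sf(x_j)\big)\ge(1+sD)^{k/D}.$$

The second term is attained by the *harmonic merge*: draw $N\in[k]$ with $\mathbb P\{N=r\}=1/(rH_k)$, and return the average of the first $N$ candidates. Its analysis rests on classical fluctuation theory. The upper bound in the next lemma also follows from the Sparre Andersen identity and the exchangeable Markov inequality [19]. Kleer et al. [15] use a harmonic stopping rule in a related way for prophet inequalities.

**Lemma 4.** *Let $Y,Y_1,Y_2,\dots$ be iid and nonnegative with mean one, and put $S_r=Y_1+\dots+Y_r$. Then*

$$\Lambda\,\mathbb E(Y-C)_+\ \le\ \sum_{r\ge1}\frac{\mathbb P\{S_r>Cr\}}r\ \le\ \Lambda.$$

The other half of this lemma yields lower bounds for every merge. There the random walk will be generated by a random choice of risk, with the candidates held fixed.

For $2\le\nu\le D$, let $v_i=e_i$ for $i<\nu$ and $v_\nu=0$. Let $b_i(x)$ be the $i$th coordinate of $x$ for $i<\nu$, and let $b_\nu=1-\sum_{i<\nu}b_i$. These affine functions sum to one, and $b_i(v_l)=\mathbf 1\{i=l\}$. The output of a merge determines a probability vector

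$$q_i=\frac{b_i(M)_+}{\sum_l b_l(M)_+}\le b_i(M)_+.$$

A reliable merge must keep $q$ nearly dominated by $C$ times the true distribution of the vertices.

**Lemma 5.** *Suppose a merge fails with probability at most $\delta$ on every instance. Let each candidate equal $v_i$ with probability $p_i\ge p_{\min}>0$, for $i\in[\nu]$. Then for every integer $r_0\ge1$,*

$$\Lambda\,\mathbb E\sum_i(q_i-Cp_i)_+\le\delta H_{r_0}+\frac1{(C-1)^2p_{\min}r_0}.$$

With few observations per vertex, no estimator has this property.

**Lemma 6.** *Let $\nu=hm$ with integers $h\ge2$ and $m\ge1$. Put $\theta=1/(2Ch^2)$ and $K=\lfloor2Chk/m\rfloor$. For every possibly randomized rule that maps $k$ iid draws from a distribution on $[\nu]$ to a probability vector $q$, there is a distribution $p$ with $\min_ip_i\ge\theta/m$ under which*

$$\mathbb E\sum_i(q_i-Cp_i)_+\ge(1-1/h)^2\theta^K.$$

*Proof of Theorem 2.* **Upper bounds.** Use Lemma 3 with $s=(C-1)/d$, applied to $f/C$. By independence and Markov's inequality,

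$$\mathbb P\{f(M)>C\}\le(1+s/C)^k(1+sD)^{-k/D}.$$

With $\rho=C+(C-1)/d$, we have $1+sD=\rho$ and $1+s/C=\rho/C$. The right side therefore equals $e^{-kI_d(C)}$.

For the harmonic merge, put $Y_j=f(X_j)+1-\mathbb Ef(X_j)$. Convexity gives $f(M)\le S_N/N$, so Lemma 4 bounds the failure probability by $\Lambda/H_k$. This proves (2).

**Part (a).** Fix a merge, take $\nu=D$, and let $Q$ be uniform on the vertices. The events $E_i=\{b_i(M)\ge1/D\}$ cover the sample space. Hence some $E_i$ has probability at least $1/D$ when the candidates have law $Q$.

For $0<p<1/(CD)$, let $P$ put mass $p$ on $v_i$ and mass $(1-p)/d$ on each other vertex. Then $(P,(b_i)_+/p)$ is an instance, and the merge fails on $E_i$. If $N_i$ candidates equal $v_i$, the likelihood ratio of $P^k$ to $Q^k$ is

$$e^{-k\,\mathrm{kl}(1/D,p)}\Big(\frac{1-p}{pd}\Big)^{-(N_i-k/D)}.$$

Put $L=\log(2D)$. By (F2) in the appendix, $N_i-k/D\le\sqrt{2kL/D}+L$ outside an event of $Q$-probability at most $1/(2D)$. Integrate the likelihood ratio over the rest of $E_i$ and let $p\uparrow1/(CD)$. Since $(1-p)/(pd)\to\rho\in(1,2C)$, we obtain

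$$\log(1/\delta^*)\le kI_d(C)+L+\big(\sqrt{2kL/D}+L\big)\log(2C).$$

Under the hypothesis of (a), the additional terms are $o(k/D)$. By (1), they are $o(kI_d(C))$.

**A general lower bound.** Suppose $hm\le D$. Combine Lemmas 5 and 6, choosing

$$r_0=\Big\lceil\frac{hm}{(C-1)^2\Lambda(1-1/h)^2\theta^{K+1}}\Big\rceil.$$

The last term in Lemma 5 is then at most $\Lambda(1-1/h)^2\theta^K/h$, and so

$$\delta^*\ge\frac{\Lambda(1-1/h)^3\theta^K}{H_{r_0}}.\tag{3}$$

**Part (b).** Fix $h$ and take $m=\lfloor2Chk\rfloor+1$. Eventually $hm\le D$. Also $K=0$ and $r_0=O(k)$, so (3) gives $\liminf\delta^*\log k\ge\Lambda(1-1/h)^3$. Let $h\to\infty$ and compare with (2).

**Part (c).** Below, $A$ denotes constants depending only on $C$. In (3), take $h=2$ and $m=\min\{k,\lfloor D/2\rfloor\}$. Then $K\le4C(1+2k/d)$ and $H_{r_0}\le A(1+K)H_k$. Hence

$$\log(1/\delta^*)\le A(1+k/d)+\log H_k.$$

In the other direction, the merge $M=X_1$ shows that $\delta^*\le1/C$. Together with (2), this gives

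$$\log(1/\delta^*)\ge\max\{\log C,\ kI_d(C),\ \log H_k-\log\Lambda\}.$$

The claim follows from (1). □

**Remark 7 (Smoothness and randomization).** The lower bounds persist if $f$ must have a Lipschitz gradient, with no bound on the Lipschitz constant. Replace $t_+$ in the hard instances by nonnegative smooth convex functions increasing to it. The mean of $f$ stays at most one, and the failure probabilities converge.

The order $1/\log k$ does not require randomization. Take $M=H_k^{-1}\sum_jX_j/j$, and put $\eta=C-1$ and $Y_j=f(X_j)$. The probability that $Y_j>j\eta H_k$ for some $j$ is at most $1/(\eta H_k)$. The sum

$$\sum_j\frac{Y_j\,\mathbf 1\{Y_j\le j\eta H_k\}}{jH_k}$$

has mean at most one. Its variance is at most $2\eta/H_k$, because $\sum_{j\ge t}j^{-2}\le2/t$. Chebyshev's inequality now bounds the failure probability by $3/(\eta H_k)$. ■

### 3.3 An efficient merge

Lemma 3 intersects infinitely many convex sets and does not supply an algorithm. We replace it by a weighted average in which no candidate has much influence on any affine function.

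The weights are a damped form of $\ell_1$ Lewis weights [7]. Reweighting to reduce leverage appears in [6], and a weighted mean in radial isotropic position is used to obtain depth in [3]. The iteration is of the kind used for M-estimators of scatter [14]. Passing to a subspace in degenerate cases follows the idea of Forster decomposition [9].

> **Algorithm 1: Balanced average.**
>
> **Inputs:** $x_1,\dots,x_k\in\mathbb R^d$ and $\gamma\in(0,1)$.
>
> Set $y_j=(1,x_j)$, $\xi=1/(2D+1)$, $\alpha=\gamma k/((1+\xi)D)$ and $J=[k]$.
>
> 1. Let $V=\mathrm{span}\{y_j:j\in J\}$ and $B=\sum_{j\in J}y_jy_j^\top$, viewed as an operator on $V$.
> 2. For $j\in J$, put $s_j=\langle y_j,B^{-1}y_j\rangle^{1/2}$ and $w_j=1/(1+\alpha s_j)$. Put $T=\sum_{j\in J}(w_j/s_j)\,y_jy_j^\top$.
> 3. Sort $J$ by increasing $s_j$, breaking ties by index. If the span $V'$ of some initial segment satisfies $|\{j\in J:y_j\notin V'\}|<\alpha(\dim V-\dim V')$, take the first such $V'$, delete from $J$ the indices with $y_j\notin V'$, and go to step 1.
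> 4. Unless $(1-\xi)B\preceq T\preceq(1+\xi)B$, replace $B$ by $T$ and go to step 2.
>
> **Return:** $M=\sum_jw_jx_j/\sum_jw_j$, where $w_j=0$ for $j\notin J$.

**Theorem 8.** *Algorithm 1 terminates on every input. On rational candidates, its number of arithmetic operations, comparisons and square roots is polynomial in their total bit length and $\log(1/\gamma)$.*

*Let $f\ge0$ be convex, and let $X_1,\dots,X_k$ be independent with $\mathbb Ef(X_j)\le1$.*

*(i) For $C>1$ and $\gamma=1-C^{-1/2}$,*

$$\mathbb P\{f(M)>C\}\le\exp\Big(-\frac{2k(1-C^{-1/2})^2}{d+2}\Big).$$

*(ii) Take $\gamma=1/2$. Suppose an adversary inspects the candidates and replaces at most $k/(8(d+2))$ of them. Then for every $C>1$,*

$$\mathbb P\{f(M)>C\}\le(8e/C)^{k/(8(d+2))}.$$

The proof has two ingredients. The first records what the algorithm computes.

**Lemma 9.** *Algorithm 1 terminates within the cost stated in Theorem 8. With $a=\gamma k/(d+2)$, its weights $w_j\in[0,1]$ satisfy*

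$$\sum_jw_j\ge(1-\gamma)k,\qquad a\,w_j|\ell(x_j)|\le(1-w_j)\sum_iw_i|\ell(x_i)|\tag{4}$$

*for every $j$ and every affine function $\ell$.*

The second is the counterpart of Lemma 3. Condition (4) controls absolute values, whereas convexity bounds a supporting affine function only from above. The lemma shows that large negative values of that function cost nothing.

**Lemma 10.** *Suppose weights $w_j\in[0,1]$ satisfy (4), and let $M$ be the weighted average. For convex $f\ge0$ with $f(M)>0$, put*

$$z_j=\frac{a\,f(x_j)}{(1-\gamma)k\,f(M)}.$$

*Then $\sum_j\log(1+2z_j)\ge2a$ and $\sum_j\min\{1,z_j\}\ge a/2$.*

*Proof of Theorem 8.* The computational claims are part of Lemma 9.

For (i), if $f(M)>C$, then Lemma 10 gives

$$\prod_j\Big(1+\frac{2af(X_j)}{(1-\gamma)kC}\Big)\ge e^{2a}.$$

The product has expectation at most $\exp(2a/((1-\gamma)C))$. Apply Markov's inequality and substitute the values of $a$ and $\gamma$.

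For (ii), at most $a/4$ candidates are replaced, and each contributes at most one to the second sum in Lemma 10. So if $f(M)>C$, the original candidates satisfy

$$\sum_j\min\Big\{1,\frac{f(X_j)}{(d+2)C}\Big\}\ge\frac a4.\tag{5}$$

The summands are independent and lie in $[0,1]$, and their total mean is at most $2a/C$. By (F2), the probability of (5) is at most $(8e/C)^{a/4}$. □

**Remark 11 (Assuming only a Markov-type tail).** The boosting lemmas of [12] assume only $\mathbb P\{f(X)>t\}\le1/t$, although they are applied to learners with bounds in expectation. Under this weaker assumption, the best attainable factor $C$ has order $\log(2d)$.

For sufficiency, each summand in (5) now has mean at most $(1+\log((d+2)C))/((d+2)C)$. Theorem 8(ii) therefore holds with $8e$ multiplied by $1+\log((d+2)C)$.

For necessity, let the candidates be uniform on $v_1,\dots,v_D$. For each permutation $\sigma$, the function $f_\sigma=\sum_i(D/i)(b_{\sigma(i)})_+$ satisfies the tail assumption. If $\sigma$ sorts the values $b_i(M)$ in decreasing order, Chebyshev's sum inequality gives $f_\sigma(M)\ge H_D$. Thus for $C<H_D$, every merge fails on some $f_\sigma$ with probability at least $1/D!$, however large $k$ is. ■

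### 3.4 Comparison of guarantees

Suppose a learner has expected excess risk at most $\varepsilon(n)$ from $n$ observations. Run it on $k=\lceil2(d+2)\log(1/\delta)\rceil\le n$ disjoint subsamples of size $\lfloor n/k\rfloor$, and apply Algorithm 1 with $\gamma=1/2$. By Theorem 8(i), with probability at least $1-\delta$,

$$R(M)-R^*\le4\,\varepsilon(\lfloor n/k\rfloor).$$

Convexity is the only assumption on the risk. The table compares the available merges.

| Merge | Risks | Factor $C$ | Sufficient $k$ |
|---|---|---|---|
| Distance-based [12] | smooth, strongly convex | order of the condition number | $O(\log(1/\delta))$ |
| Centerpoint, as in [2] | convex | $2(d+1)$ | $O(d\log(1/\delta))$ |
| Estimator of [4] | quadratic | any fixed $C>1$ | $O_C(d\log(1/\delta))$ |
| Lemma 3 | convex | any $C>1$ | $\log(1/\delta)/I_d(C)$ |
| Algorithm 1 | convex | any $C>1$ | $\dfrac{(d+2)\log(1/\delta)}{2(1-C^{-1/2})^2}$ |
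| Harmonic merge | convex | any $C>1$ | $(C/(C-1))^{1/\delta}$ |

As $C\downarrow1$, we have $I_d(C)\sim(C-1)^2/(2d)$, while the exponent in Theorem 8(i) is asymptotic to $(C-1)^2/(2(d+2))$. By (1), Algorithm 1 is within a universal factor of the optimal exponent for all $C$ and $d$: use part (i) for $C\le500$ and part (ii) otherwise.

Exact validation fails with probability at most $C^{-k}$. By (1) and Theorem 2(a), it therefore saves a factor of at least $d+1$ in the number of candidates as $\delta\to0$, compared with any merge. Our lower bounds treat the learner as a black box, as the boosting lemmas of [12] do. They do not rule out better guarantees for a particular learner such as SGD.

## 4 Future directions

Between the regimes of Theorem 2(a) and (b), we know $\log(1/\delta^*)$ only up to constants. It would be interesting to describe the transition when $k$ is proportional to $d$, and to decide whether an efficient merge attains $I_d(C)$ exactly. We have bounded the operation count of Algorithm 1 but have not studied its numerical behavior. Finally, one could allow the merge a few noisy comparisons between points, and ask how many are needed to remove the factor $d$.

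## A Technical supplement

### A.1 Helper facts

**(F1) Sparre Andersen identity** [10, Sec. XII.7]. For any real random walk $(U_r)$ with iid increments and any $0\le s<1$,

$$1+\sum_{r\ge1}s^r\,\mathbb P\{U_1>0,\dots,U_r>0\}=\exp\Big(\sum_{r\ge1}\frac{s^r}r\,\mathbb P\{U_r>0\}\Big).$$

**(F2) Bernstein and Chernoff bounds** [1, Ch. 2]. Let $S$ be a sum of independent $[0,1]$-valued variables with $\mathbb ES\le\mu$. For $L,t>0$,

$$\mathbb P\{S>\mu+\sqrt{2\mu L}+L\}\le e^{-L},\qquad\mathbb P\{S\ge t\}\le(e\mu/t)^t.$$

**(F3) Helly's theorem** [11]. A family of compact convex subsets of $\mathbb R^d$ has a common point if every $d+1$ of its members do, with repetitions allowed.

### A.2 Additional proofs for Sections 3.1 and 3.2

*Proof of Proposition 1.* Fix $0<p<\min\{1/C,2\beta\}$. Give mass $(1-p)/2$ to each of $u_\pm=\pm(1,1)$, and mass $p$ to $u_0=(p,-p)$. Let $f(x,x')=(x-x')^2/(4p^3)$. Then $\mathbb Ef(X)=1$ and $f(u_0)=1/p>C$. It suffices to show that each rule returns $u_0$ when the empirical frequencies are close enough to these masses.

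In each coordinate, $u_0$ has the middle value, and less than half the mass lies on either side. This settles the coordinate-wise median.

The smallest-ball rule returns the candidate with the smallest ball containing a fraction $1/2+\beta$ of the candidates. Since $(1+p)/2<1/2+\beta$, such a ball around $u_\pm$ must reach $u_\mp$, at distance $2\sqrt2$. Around $u_0$, the smaller radius $\sqrt{2+2p^2}$ suffices.

Finally, weight the unit vectors from $u_0$ to $u_\pm$ by the masses of $u_\pm$. Their sum has norm $p(1-p)/\sqrt{1+p^2}$, which is less than the mass of $u_0$. Hence zero is interior to the subdifferential of the mean distance at $u_0$, and $u_0$ is the unique geometric median. □

*Proof of Lemma 3.* Put $g(y)=\log(1+sy)$ and $\mathcal X=\mathrm{conv}\{x_1,\dots,x_k\}$. Call a convex $f\ge0$ *cheap* if $k^{-1}\sum_jg(f(x_j))<g(D)/D$. We need a point common to the compact convex sets $\{x\in\mathcal X:f(x)\le1\}$, as $f$ ranges over the cheap functions.

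If there is none, (F3) gives cheap $f_1,\dots,f_D$ with $\min_{x\in\mathcal X}\max_if_i(x)>1$. By the minimax theorem, there is a probability vector $\lambda$ such that $\sum_i\lambda_if_i(x_j)\ge1$ for every $j$.

Define $\varphi(0)=0$ and, for $t>0$,

$$\varphi(t)=\frac1{g(1/t)}=\frac1s\int_0^1t^{1-u}(t+s)^u\,du.$$

Each integrand is a weighted geometric mean of affine functions of $t$, so $\varphi$ is concave. Since $g$ is concave and increasing with $g(0)=0$, we also have $\min\{1,ty\}\le\varphi(t)g(y)$ for $t,y\ge0$. Thus for every $j$,

$$1\le\sum_i\min\{1,\lambda_if_i(x_j)\}\le\sum_i\varphi(\lambda_i)\,g(f_i(x_j)).$$

Averaging over $j$ gives

$$1<\frac{g(D)}D\sum_i\varphi(\lambda_i)\le g(D)\,\varphi(1/D)=1,$$

a contradiction.

The set of admissible $M$ is therefore nonempty, compact and convex. For each $f$, the condition "$f$ is not cheap, or $f(M)\le1$" is closed in $(x_1,\dots,x_k,M)$. The admissible set is thus a locally bounded correspondence with closed graph, and its point of least norm is a Borel selection. □

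*Proof of Lemma 4.* Let $V_r=Cr-S_r$ and $\tau=\inf\{r\ge1:V_r\ge0\}$. Apply (F1) to $-V$ and let $s\uparrow1$ to get

$$\sum_{r\ge1}\frac{\mathbb P\{S_r>Cr\}}r=\log\mathbb E\tau.$$

The increments of $V$ have mean $C-1$ and are at most $C$. Hence $V_{\tau\wedge r}\le C$, and Wald's identity gives $(C-1)\,\mathbb E(\tau\wedge r)\le C$. So $\mathbb E\tau\le C/(C-1)$, which is the upper bound.

Since $\mathbb E\tau<\infty$, Wald's identity also applies to $\tau$. As $V_\tau\ge(V_1)_+$,

$$(C-1)\,\mathbb E\tau=\mathbb EV_\tau\ge\mathbb E(C-Y)_+=C-1+\mathbb E(Y-C)_+.$$

Finally, $u=\mathbb E(Y-C)_+$ lies in $[0,1]$, and concavity gives $\log(1+u/(C-1))\ge u\Lambda$. □

*Proof of Lemma 5.* Draw indices $i_1,i_2,\dots$ iid from $p$, independently of the candidates and the merge. Define

$$f_r=\frac1r\sum_{t=1}^r\frac{(b_{i_t})_+}{p_{i_t}}.$$

Every realization of $f_r$ is convex and nonnegative, and has mean exactly one under the law of a candidate. Hence $\mathbb P\{f_r(M)>C\}\le\delta$.

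Given $M$, the variables $Y_t=q_{i_t}/p_{i_t}$ are iid with mean one. They are bounded by $1/p_{\min}$, so their variance is at most $1/p_{\min}$. Moreover,

$$\mathbb E[(Y_t-C)_+\mid M]=\sum_i(q_i-Cp_i)_+,\qquad S_r\le rf_r(M).$$

Apply Lemma 4 conditionally on $M$ and take expectations. The terms with $r\le r_0$ contribute at most $\delta H_{r_0}$. By Chebyshev's inequality, the others contribute at most

$$\sum_{r>r_0}\frac1{(C-1)^2p_{\min}r^2}\le\frac1{(C-1)^2p_{\min}r_0}.\qquad\square$$

*Proof of Lemma 6.* We choose $p$ at random. Split $[\nu]$ into $m$ blocks of size $h$. Independently in each block, choose one *heavy* index uniformly and give it mass $(1-(h-1)\theta)/m$. The other indices are *light* and have mass $\theta/m$. Every block has mass $1/m$, and every index has mass in $[\theta/m,1/m]$.

Condition on the sample and on the randomness of the rule, so that $q$ is fixed. The posterior of $p$ factorizes over the blocks. Write $Q_l$ for the total $q$-mass of block $l$.

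Suppose block $l$ contains at most $K$ observations. The likelihoods of any two choices of its heavy index differ by a factor of at most $\theta^{-K}$. Each of its indices is therefore light with posterior probability at least

$$\frac{(h-1)\theta^K}{1+(h-1)\theta^K}\ge(1-1/h)\,\theta^K=:\pi.$$

The posterior mean of this block's contribution to $\sum_i(q_i-Cp_i)_+$ is thus at least $\pi(Q_l-Ch\theta/m)$.

Fewer than $m/(2Ch)$ blocks contain more than $K$ observations. Whatever $p$ is, each of them contributes at least $(Q_l-C/m)_+\ge\pi(Q_l-C/m)$.

Summing over the blocks, the posterior mean is at least

$$\pi\Big(1-Ch\theta-\frac1{2h}\Big)=(1-1/h)^2\theta^K.$$

Averaging over the sample shows that some fixed $p$ satisfies the claimed bound. □

### A.3 Additional proofs for Section 3.3

*Proof of Lemma 9.* Write $r=\dim V$. Step 3 preserves the inequality

$$k-|J|\le\alpha(D-r).\tag{6}$$

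Since $\alpha D<k$, it follows that $|J|>\alpha r$. In particular, $J$ is never empty. Each restart lowers $r$, so there are at most $D$ phases.

**Termination.** Within a phase, $B$ is positive definite on $V$. Regard $s_j$ as a function of $B$ and define

$$\Phi(B)=\frac12\log\det B+\frac1\alpha\sum_{j\in J}\log(1+\alpha s_j(B)).$$

The map $t\mapsto\alpha^{-1}\log(1+\alpha\sqrt t)$ is concave, and its derivative at $s_j^2$ is $w_j/(2s_j)$. Hence, if $\mu_1,\dots,\mu_r$ are the eigenvalues of $B^{-1}T$,

$$\Phi(T)-\Phi(B)\le\frac12\big(\log\det(B^{-1}T)+r-\mathrm{tr}(B^{-1}T)\big)=-\frac12\sum_i(\mu_i-1-\log\mu_i).$$

Whenever step 4 updates $B$, some $|\mu_i-1|$ exceeds $\xi$, and so $\Phi$ falls by at least $\xi^2/8$.

Next we bound $\Phi(B)$ from below whenever step 3 causes no restart. Choose a basis $y_{j_1},\dots,y_{j_r}$ of $V$ greedily in the sorted order. The span of its first $i-1$ vectors is the span of the initial segment preceding $j_i$. At least $\alpha(r-i+1)$ indices of $J$ lie outside this span, and all of them have $s_j\ge s_{j_i}$.

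Put $u_0=0$ and $u_i=\log(1+\alpha s_{j_i})$. Then

$$\frac1\alpha\sum_{j\in J}\log(1+\alpha s_j)\ge\sum_{i=1}^r(r-i+1)(u_i-u_{i-1})=\sum_{i=1}^ru_i\ge\sum_{i=1}^r\log(\alpha s_{j_i}).$$

Hadamard's inequality, applied to the vectors $B^{-1/2}y_{j_i}$, now gives

$$\Phi(B)\ge r\log\alpha+\log\mathrm{vol}(y_{j_1},\dots,y_{j_r}),$$

where $\mathrm{vol}$ is the square root of the Gram determinant. There are finitely many bases, so each phase ends.

**Cost.** The weights are unchanged by invertible affine maps of the input. For rational input, we may therefore assume integer coordinates of absolute value at most $2^b$, with $b$ polynomial in the bit length. Every basis then has volume at least one, and $\alpha\ge\gamma/(2D)$.

At the start of a phase, $s_j\le1$ and $\Phi\le k+(D/2)\log(kD4^b)$. Each phase thus has

$$O\big(D^2\,(k+Db+D\log(kD/\gamma))\big)$$

iterations. Each iteration consists of sorting and elementary linear algebra.

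**The weights.** For $j\in J$ we have $1-w_j=\alpha w_js_j$. At termination,

$$\sum_{j\in J}w_js_j=\mathrm{tr}(B^{-1}T)\le(1+\xi)r.$$

Together with (6), this gives

$$\sum_{j\in[k]}(1-w_j)\le\alpha(D-r)+\alpha(1+\xi)r\le\gamma k.$$

Given an affine $\ell$, choose $u\in V$ with $\ell(x_j)=\langle u,y_j\rangle$ for $j\in J$, and put $\|u\|_B=\langle u,Bu\rangle^{1/2}$. By Cauchy–Schwarz, $|\ell(x_j)|\le s_j\|u\|_B$. Therefore

$$(1-\xi)\|u\|_B^2\le\sum_{i\in J}\frac{w_i}{s_i}\ell(x_i)^2\le\|u\|_B\sum_iw_i|\ell(x_i)|.$$

It follows that for $j\in J$,

$$(1-\xi)\alpha\,w_j|\ell(x_j)|\le\alpha w_js_j\,(1-\xi)\|u\|_B\le(1-w_j)\sum_iw_i|\ell(x_i)|.$$

Our choice of $\xi$ gives $(1-\xi)\alpha=\gamma k/(D+1)=a$. For $j\notin J$, the second inequality in (4) is trivial. □

*Proof of Lemma 10.* We first note that for $\rho\ge1$ and $u\ge0$,

$$\log(1+2\rho u)\ge\frac{4\rho u}{(1+\rho)(1+u)}.\tag{7}$$

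Both sides vanish at $u=0$. The derivative of their difference has the sign of

$$(1+\rho)(1+u)^2-2(1+2\rho u)=(\rho-1)(1-u)^2+2u^2\ge0.$$

Now let $\ell\le f$ be affine with $\ell(M)=f(M)$. Put

$$t_j=\frac{\ell(x_j)}{f(M)\sum_iw_i},\qquad\rho=\sum_jw_j|t_j|.$$

Then $\sum_jw_jt_j=1$, so $\rho\ge1$ and $\sum_jw_j(t_j)_+=(1+\rho)/2$. The first part of (4) gives $z_j\ge a(t_j)_+$.

Consider an index with $w_jt_j>0$, and set $u=(1-w_j)/w_j$. The second part of (4) gives $0<at_j\le\rho u$. By concavity of the logarithm and (7),

$$\log(1+2z_j)\ge\log(1+2at_j)\ge\frac{at_j}{\rho u}\log(1+2\rho u)\ge\frac{4a\,w_jt_j}{1+\rho}.$$

Summing over these indices gives the first claim.

For the same indices, $aw_jt_j/\rho\le\min\{1,z_j\}$, by (4) and because $w_j\le1\le\rho$. Summing again,

$$\sum_j\min\{1,z_j\}\ge\frac{a(1+\rho)}{2\rho}\ge\frac a2.\qquad\square$$
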